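# Discounted Multiobjective Markov Control Processes: the Theorem of Equivalence and the States that Need Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider discounted Markov control processes on Borel spaces with $q$ nonnegative, possibly unbounded costs. For policies with finite costs, the theorem of equivalence identifies weak and proper Pareto policies with minimizers of weighted costs. We show that it remains true, and that every Pareto cost vector remains attainable, within the class of Markov policies that randomize only on an explicit set $R_q$ of states. This set is defined by discounted return times and does not depend on the costs. It is the smallest set that works for all initial distributions and all costs; for the scalarization statement, minimality assumes that at least two states offer a choice of actions. If randomization is forbidden altogether, the theorem holds up to a sharp factor $\max\{1,q/k\}$, where $k$ is a recurrence index of the atoms of the model. No continuity or compactness is assumed.

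*2020 Mathematics Subject Classification:* 93E20, 90C40, 90C29.

*Keywords and phrases:* Markov control processes, Pareto optimality, scalarization, deterministic Markov policies, occupation measures.

## 1 Introduction

When a controller faces several costs at once, the performance of a policy $\pi$ is a vector
$$V(\pi)=(V_1(\pi),\dots,V_q(\pi)),$$
and optimality is understood in the sense of Pareto. The basic structural result is the *theorem of equivalence*. Hernández-Lerma and Romera [17, Theorems 3.2 and 3.4] proved it for discounted Markov control processes (MCPs) on Borel spaces. It says that a policy with finite costs is weak Pareto if and only if it minimizes $\lambda\cdot V$ for some nonzero nonnegative $\lambda$. Proper Pareto policies correspond to strictly positive $\lambda$.

The theorem rests on the convexity of the set of cost vectors, and that convexity comes from randomization. A policy that no deterministic policy improves upon need not minimize any weighted cost. Likewise, a Pareto cost vector may be out of reach of every deterministic policy. This paper determines the states at which randomization is needed to exclude these two phenomena.

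**Contributions of this paper.** Let $\delta$ be the discount factor and $\tau_x$ the first return time to the state $x$. Put
$$e(x,a):=1-\inf E_x\big[\delta^{\tau_x}\big],$$
where the infimum is over the deterministic stationary policies that choose $a$ at $x$. Let $R_q$ be the set of states $x$ at which
$$e(x,a_1)+\dots+e(x,a_r)>1\quad\text{for some distinct actions }a_1,\dots,a_r,\ r\le q. \tag{1.1}$$
For nonnegative costs and policies with finite cost vectors, we prove the following.

1. The theorem of equivalence holds within the class of Markov policies that are deterministic outside $R_q$, and this class attains every Pareto cost vector (Theorem 3.1). Thus Pareto optimality has to be tested only against this smaller class. For a given initial distribution, randomization is needed only at those points of $R_q$ that are atoms of the initial distribution or of a transition probability.
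2. No state can be removed from $R_q$ if the conclusion is to hold for all initial distributions and costs (Theorem 3.2 and Corollary 3.3). For the scalarization statement we assume here that at least two states have more than one action.
3. For deterministic Markov policies in an arbitrary model, the theorem holds up to the factor $\max\{1,q/k\}$, where $k$ is the least recurrence index of an atom (Definition 2.2). This factor is sharp (Example 3.6).
4. If deterministic policies may use the whole history, an analogous result holds in which only the atoms of the initial distribution matter (Theorem 3.5).

For instance, take a finite model in which every state is recurrent under every deterministic stationary policy. Once $\delta$ exceeds an explicit threshold, deterministic Markov policies attain the whole Pareto set exactly.

**Related literature.** That randomization can be necessary is well known; see [4] and [14, Example 2.1]. Two kinds of positive results are available for discrete-time models.

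The first kind bounds the amount of randomization. Feinberg and Shwartz [13] did so for countable state spaces. Finite mixtures of deterministic stationary policies are studied in [6, 9, 12, 19]. Recently López-Caro, Jonsson and Calvo-Fullana [18] showed, under semicontinuity and compactness conditions, that a constrained Borel model has an optimal Markov policy randomizing at finitely many atomic state–time pairs. These results do not say which atoms require randomization.

The second kind removes randomization when there are no atoms. Feinberg and Piunovskiy proved this with Markov policies [10] and, for bounded and certain unbounded costs, with stationary policies [11]. Dufour and Prieto-Rumeau [5] extended the latter result to measurable state spaces. Our criterion allows atoms, so it also applies to finite and countable models.

At the other extreme is the model with a single state. There a lemma of Sorin [21] on repeated games, see also Fudenberg and Maskin [15], represents any convex combination of $k$ vectors as a deterministic discounted average when $\delta\ge 1-1/k$. We borrow its greedy rule and apply it to occupation measures, using the Dvoretzky–Wald–Wolfowitz theorem [7] for the nonatomic part of each state distribution. Replacing randomization by switching in time also appears in [1] for average costs and in [8] for continuous time. To our knowledge, the criterion (1.1), its necessity and the sharp factor are new.

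**Organization of the paper.** Section 2 describes the model and defines the recurrence index. Section 3 states the results and gives two examples. Section 4 collects facts on occupation measures, and Section 5 contains the construction that removes randomization. Theorems 3.1 and 3.5 are proved in Section 6, and Theorem 3.2 in Section 7. Section 8 discusses strong Pareto policies and constrained problems.

**Remark 1.1. (Notation)** For $q$-vectors, $u\le v$ is the componentwise order, $u<v$ means $u\le v$ and $u\ne v$, and $u\ll v$ means $u_i<v_i$ for all $i$. We write $\mathbf 1=(1,\dots,1)$, $\varepsilon_x$ for the Dirac measure at $x$, and $\langle\mu,g\rangle=\int g\,d\mu$. We use the conventions $0\cdot\infty=0$ and $\delta^\infty=0$.

## 2 Multiobjective MCPs

The *dynamics* consist of:

- Borel spaces $X$ of states and $A$ of actions;
- a Borel set $\mathbb K\subset X\times A$ of admissible pairs, with sections $A(x)$, which contains the graph of a Borel map from $X$ to $A$;
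- a stochastic kernel $Q$ on $X$ given $\mathbb K$;
- a discount factor $\delta\in(0,1)$.

The remaining data are an initial distribution $\gamma_0$ and a Borel cost function $c=(c_1,\dots,c_q):\mathbb K\to[0,\infty)^q$.

Let $\Pi$ be the set of all randomized, history-dependent policies. Let $\Phi$ be the set of stochastic kernels $\varphi$ on $A$ given $X$ with $\varphi(A(x)|x)=1$ for all $x$. Let $\mathbb F\subset\Phi$ be the set of Borel maps $f$ with $f(x)\in A(x)$ for all $x$. Elements of $\Phi$ and $\mathbb F$ are identified with stationary policies. A *Markov policy* is a sequence $\{\rho_t\}$ in $\Phi$.

For an arbitrary set $S\subset X$, let $\Pi_S$ be the class of Markov policies such that $\rho_t(\cdot|x)$ is a Dirac measure for all $t$ and all $x\notin S$. Thus $\Pi_\emptyset$ is the class of deterministic Markov policies.

The cost vector of $\pi\in\Pi$ is
$$V(\pi):=E^\pi_{\gamma_0}\sum_{t=0}^\infty\delta^tc(x_t,a_t).$$
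We omit the normalizing factor $1-\delta$ used in [17], and write $V(\pi,x)$ when $\gamma_0=\varepsilon_x$. As in [17], we work with the set $\Pi^0$ of policies whose costs are all finite. For $\Delta\subset\Pi$ put
$$\Gamma(\Delta):=\{V(\pi)\mid\pi\in\Delta\cap\Pi^0\},\qquad \Gamma:=\Gamma(\Pi).$$

**Pareto optimality.** The tangent cone to $D\subset\mathbb R^q$ at $u\in D$ consists of the limits of $(u^n-u)/t_n$, where $u^n\in D$ and $t_n\downarrow0$.

**Definition 2.1.** A point $u\in D$ is

(a) a *Pareto point* of $D$ if no $v\in D$ satisfies $v<u$;

(b) a *weak Pareto point* of $D$ if no $v\in D$ satisfies $v\ll u$;

(c) a *proper Pareto point* of $D$ if it is a Pareto point and the tangent cone to $D+\mathbb R^q_+$ at $u$ contains no $v<0$.

A policy $\pi^*\in\Delta\cap\Pi^0$ is a (weak, proper) *Pareto policy of* $\Delta$ if $V(\pi^*)$ is such a point of $\Gamma(\Delta)$. A policy is *$\lambda$-optimal* if it minimizes $\lambda\cdot V$ over the whole of $\Pi^0$.

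Part (c) is Borwein's definition [3]. In [17] the tangent cone to $D$ itself is used. The two definitions agree for convex $D$, and so for $\Gamma$; see Section 6.

**The recurrence index.** Let $\tau_x:=\inf\{t\ge1\mid x_t=x\}$. For $(x,a)\in\mathbb K$ define
$$e(x,a):=1-\inf\big\{E^f_x[\delta^{\tau_x}]\ \big|\ f\in\mathbb F,\ f(x)=a\big\}\in[1-\delta,1]. \tag{2.1}$$
If $1-\delta$ is read as a killing probability, this is the largest probability of being killed before returning to $x$ after the action $a$.

**Definition 2.2.** The *recurrence index* $k(x)\in\{1,2,\dots,\infty\}$ is the supremum of the integers $k$ such that
$$\sum_{a\in B}e(x,a)\le1\quad\text{for every }B\subset A(x)\text{ with at most }k\text{ elements}.$$
Thus $R_q=\{x\mid k(x)<q\}$.

A state $x$ is an *atom* if $\gamma_0(\{x\})>0$, or if $Q(\{x\}|y,b)>0$ for some $(y,b)\in\mathbb K$. For $S\subset X$ put
$$k_S:=\inf\{k(x)\mid x\text{ is an atom},\ x\notin S\},\qquad\inf\emptyset:=\infty.$$

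## 3 Pareto optimal policies

Our main result requires nothing beyond the setting of Section 2.

**Theorem 3.1.** *Let $S\subset X$, let $\Delta$ be any class with $\Pi_S\subset\Delta\subset\Pi$, and put*
$$\kappa:=\max\{1,\,q/k_S\}.$$

*(a) For every $\pi\in\Pi^0$ there is $\sigma\in\Delta$ with $V(\sigma)\le\kappa V(\pi)$.*

*(b) If $\pi^*$ is a weak Pareto policy of $\Delta$, there is $\lambda>0$ such that*
$$\lambda\cdot V(\pi^*)\le\kappa\,\lambda\cdot V(\pi)\quad\forall\,\pi\in\Pi^0.$$

*(c) Suppose that $\kappa=1$. Then $\Gamma(\Delta)$ and $\Gamma$ have the same Pareto points. A policy in $\Delta\cap\Pi^0$ is a weak Pareto policy of $\Delta$ if and only if it is $\lambda$-optimal for some $\lambda>0$. It is a proper Pareto policy of $\Delta$ if and only if it is $\lambda$-optimal for some $\lambda\gg0$.*

We always have $\kappa=1$ for $S=R_q$. The choice $S=X$, $\Delta=\Pi$ gives the theorem of equivalence of [17]. For that choice, dispensing with the topological assumptions of [17] is routine. The content of Theorem 3.1 is that $\Pi$ can be replaced by $\Pi_S$.

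The next result shows that every point of $R_q$ is needed.

**Theorem 3.2.** *Let $S\subset X$ and $x\in R_q\setminus S$.*

*(a) For $\gamma_0=\varepsilon_x$ there are costs $c_1,\dots,c_q$ with values in $\{0,1\}$, and a proper Pareto policy $\varphi_0$ of $\Pi$, such that every $\sigma\in\Pi$ with $V(\sigma)\le V(\varphi_0)$ randomizes its first action.*

*(b) Suppose that at least two states have more than one admissible action. Then there are a two-point initial distribution, bounded nonnegative costs $c_1,\dots,c_q$, and a Pareto policy of $\Pi_S$ that is not $\lambda$-optimal for any $\lambda>0$.*

Together, the two theorems give an exact criterion.

**Corollary 3.3.** *Fix the dynamics, the integer $q$ and a set $S\subset X$. The following are equivalent.*

*(i) $R_q\subset S$.*

*(ii) For all $\gamma_0$ and $c$, every Pareto point of $\Gamma$ is the cost vector of a policy in $\Pi_S$.*

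*If at least two states have more than one admissible action, they are also equivalent to:*

*(iii) For all $\gamma_0$ and $c$, every weak Pareto policy of $\Pi_S$ is $\lambda$-optimal for some $\lambda>0$.*

**Remark 3.4.** Suppose that $E^f_x\tau_x\le\bar t<\infty$ for every atom $x$ and every $f\in\mathbb F$. Since $1-\delta^n\le(1-\delta)n$, we have $e(x,a)\le(1-\delta)\bar t$ at every atom. Hence Theorem 3.1(c) applies to deterministic Markov policies whenever
$$\delta\ge1-\frac1{q\bar t}. \tag{3.1}$$
Such a $\bar t$ exists if $X$ and $A$ are finite and every state is recurrent under every $f\in\mathbb F$.

For history-dependent policies, only the atoms of the initial distribution matter.

**Theorem 3.5.** *Let $\bar e:=\sup\{e(x,a)\mid\gamma_0(\{x\})>0,\ a\in A(x)\}$, with $\sup\emptyset:=0$. If $\Delta$ contains all nonrandomized policies, then (a), (b) and (c) of Theorem 3.1 hold with $\kappa:=\max\{1,q\bar e\}$.*

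For example, consider a queue that starts empty. In Theorem 3.5, condition (3.1) gives $\kappa=1$ as soon as $\bar t$ bounds the mean return time to the empty state under all $f\in\mathbb F$.

**Example 3.6. (Sharpness)** Let $X=\{x\}$, $A=\{0,1,\dots,q\}$ and $q(1-\delta)>1$. Put $c_i(x,0)=1-\delta$ and $c_i(x,i)=1$, and let $c_i$ vanish otherwise. Here $\bar e=1-\delta$ and $k(x)=\lfloor1/(1-\delta)\rfloor$.

Randomizing uniformly over $\{1,\dots,q\}$ costs $\mathbf 1/(q(1-\delta))$. Always choosing $0$ costs $\mathbf 1$. Any other nonrandomized policy has a first time $t$ at which it chooses some $i\neq0$, and then $V_i\ge(1-\delta^t)+\delta^t=1$.

So always choosing $0$ is weak Pareto among nonrandomized policies, and no constant below $q(1-\delta)$ works in (a) or (b). This number equals $q\bar e$. It equals $q/k(x)$ when $\delta=1-1/k$ with $2\le k<q$, and it tends to $q/k(x)=q$ as $\delta\downarrow0$. Thus the constant in Theorem 3.1 cannot be replaced by a smaller function of $q$ and $k_S$.

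**Example 3.7. (Inventory with lost sales)** Let $X=[0,\infty)$, $A(x)=[0,\bar a]$ with $\bar a>0$, and
$$x_{t+1}=(x_t+a_t-\xi_t)^+,$$
where the $\xi_t$ are i.i.d. exponential with mean $1$. Suppose that $\gamma_0$ charges no point other than $0$. Then $0$ is the only atom. Because of it, the results for atomless models do not apply.

The concave function $s\mapsto1-s-\delta e^{-s\bar a}$ has a unique zero $\theta$ in $(0,1)$. Let $h(0)=1$ and $h(y)=(1-\theta)e^{-\theta y}$ for $y>0$. Direct integration gives
$$E\,h\big((w-\xi_0)^+\big)=e^{-\theta w}\quad(w\ge0).$$
Hence $h(y)=\delta\min_a\int h(w)\,Q(dw|y,a)$ for $y>0$, with the minimum attained at $\bar a$. As in Lemma 4.2 below, $h$ is therefore the least expected discount at the first visit to $0$. It follows that $e(0,a)=1-\delta e^{-\theta a}$, which increases continuously to $\theta$ as $a\uparrow\bar a$.

Thus $k(0)\ge q$ if and only if $\theta\le1/q$, that is, if and only if
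$$\delta\ge\Big(1-\frac1q\Big)e^{\bar a/q}. \tag{3.2}$$
Under (3.2), deterministic Markov policies attain every Pareto point, for any $q$ nonnegative costs. If (3.2) fails and $\gamma_0=\varepsilon_0$, there are costs for which they do not. With three costs and $\bar a=1/2$, the threshold is about $0.788$.

## 4 Occupation measures

For a finite measure $\nu$ on $X$ and $\varphi\in\Phi$, let $\nu\otimes\varphi$ be the measure $\nu(dx)\varphi(da|x)$ on $\mathbb K$. For a finite measure $\mu$ on $\mathbb K$, let $\widehat\mu$ be its marginal on $X$, and put $\mu Q:=\int Q(\cdot|x,a)\,d\mu$. The *occupation measure* of $\pi$ is
$$\mu^\pi_\nu:=\sum_{t=0}^\infty\delta^t\int_XP^\pi_x\big[(x_t,a_t)\in\cdot\,\big]\,\nu(dx).$$
We abbreviate $\mu^\pi:=\mu^\pi_{\gamma_0}$ and $\mu^\pi_x:=\mu^\pi_{\varepsilon_x}$, so that $V(\pi)=\langle\mu^\pi,c\rangle$. Let $M(\nu)$ be the convex set of finite nonnegative measures $\mu$ on $\mathbb K$ satisfying
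$$\widehat\mu=\nu+\delta\,\mu Q. \tag{4.1}$$

**Lemma 4.1.** *Every $\mu^\pi_\nu$ belongs to $M(\nu)$. Conversely, every $\mu\in M(\nu)$ can be written as $\widehat\mu\otimes\varphi$ with $\varphi\in\Phi$, and then $\mu=\mu^\varphi_\nu$.*

This is standard [16, §6.3]. The converse follows by disintegrating $\mu$ and iterating (4.1). In particular, $\Gamma$ is convex. The lemma also applies when $\mathbb K$ is replaced by a Borel subset that contains the graph of some $f\in\mathbb F$.

**Return times.** For $x\in X$ and $\varphi\in\Phi$, let
$$h_{x,\varphi}(y):=E^\varphi_y\big[\delta^{\inf\{t\ge0\,\mid\,x_t=x\}}\big],\qquad e_\varphi(x,a):=1-\delta\int h_{x,\varphi}(w)\,Q(dw|x,a).$$
The function $h_{x,\varphi}$ does not depend on $\varphi(\cdot|x)$. Hence (2.1) says that $e(x,a)=\sup_{f\in\mathbb F}e_f(x,a)$.

**Lemma 4.2.** *Fix $x\in X$.*

*(a) Let $\mathbb K'$ be the union of the graphs of $f_1,\dots,f_n\in\mathbb F$. There is $f\in\mathbb F$ such that $e_\varphi(x,a)\le e_f(x,a)$ for all $a\in A(x)$ and all $\varphi\in\Phi$ that use only pairs in $\mathbb K'$.*

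*(b) Let $\varphi\in\Phi$, $h:=h_{x,\varphi}$ and $d(y,b):=h(y)-\delta\int h(w)\,Q(dw|y,b)$. Then $|d|\le1$, $d(x,a)=e_\varphi(x,a)$, and $\int d(y,b)\,\varphi(db|y)=0$ for $y\ne x$. Moreover,*
$$\langle\mu,d\rangle=\langle\nu,h\rangle\quad\forall\,\mu\in M(\nu). \tag{4.2}$$

*Proof:* For a bounded Borel function $g$ on $X$, put $U_\varphi g(x)=Ug(x)=1$, and for $y\ne x$ put
$$U_\varphi g(y)=\delta\iint g(w)\,Q(dw|y,b)\,\varphi(db|y),\qquad Ug(y)=\delta\min_j\int g(w)\,Q(dw|y,f_j(y)).$$
Both operators are monotone contractions, and $h_{x,\varphi}$ is the fixed point of $U_\varphi$.

Let $h^*$ be the fixed point of $U$. Let $f(y):=f_j(y)$, where $j$ is the least index that minimizes $\int h^*(w)\,Q(dw|y,f_j(y))$. Then $U_fh^*=h^*$, so $h^*=h_{x,f}$. If $\varphi$ uses only pairs in $\mathbb K'$, then $Uh_{x,\varphi}\le h_{x,\varphi}$, and iteration gives $h^*\le h_{x,\varphi}$. This proves (a).

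The first assertions of (b) follow from $0\le h\le1$ and $U_\varphi h=h$. Integrating $h$ against (4.1) gives (4.2). □

**Mixtures.** We use three classical facts.

- **(F1)** [2] If $\varphi\in\Phi$, and $G\subset\mathbb K$ is a Borel set whose sections satisfy $\varphi(G_x|x)>0$ for all $x$, then $G$ contains the graph of some $f\in\mathbb F$.
- **(F2)** [20, Theorem 20.2] If a nonempty polyhedron and a nonempty convex set $C$ in $\mathbb R^q$ are disjoint, then some hyperplane separates them and does not contain $C$.
- **(F3)** [7] Let $\nu$ be a finite nonatomic measure on a Borel set $Y$. Let $p_1,\dots,p_n$ be nonnegative Borel functions with sum $1$, and let $g_1,\dots,g_n$ be $\nu$-integrable $\mathbb R^q$-valued functions. Then there is a Borel partition $\{Y_j\}$ of $Y$ with $\sum_j\int_{Y_j}g_j\,d\nu=\sum_j\int_Y p_jg_j\,d\nu$.

Given $\varphi\in\Phi$, define the $[0,\infty]^q$-valued functions
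$$W(x):=V(\varphi,x),\qquad T(x,a):=c(x,a)+\delta\int W(w)\,Q(dw|x,a). \tag{4.3}$$
They satisfy $W(x)=\int T(x,a)\,\varphi(da|x)$.

Versions of the next lemma are known for bounded costs [6] and under compactness conditions [9, 19]. We include a proof for our setting. It uses the dimension reduction method of [11, 13].

**Lemma 4.3.** *For every $\pi\in\Pi^0$ there are $f_1,\dots,f_q\in\mathbb F\cap\Pi^0$ and a probability vector $(p_1,\dots,p_q)$ such that $\sum_jp_jV(f_j)\le V(\pi)$.*

*Proof:* By Lemma 4.1 we may take $\pi=\varphi\in\Phi$. For $\lambda>0$ let
$$G_\lambda:=\{(x,a)\in\mathbb K\mid\lambda\cdot T(x,a)\le\lambda\cdot W(x)\}.$$
Every section of $G_\lambda$ has positive $\varphi(\cdot|x)$-measure. By (F1), $G_\lambda$ contains the graph of some $f\in\mathbb F$. Iterating the inequality that defines $G_\lambda$, and using $W\ge0$, gives
$$\lambda\cdot V(\sigma)\le\lambda\cdot V(\varphi)\quad\text{if }\sigma\text{ uses only pairs in }G_\lambda. \tag{4.4}$$
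If $\lambda\gg0$, such a $\sigma$ has finite costs. Hence $D:=\Gamma(\mathbb F)$ is nonempty. Applying this with $\lambda+\eta\mathbf 1$ and letting $\eta\downarrow0$, we obtain
$$\inf_{u\in D}\lambda\cdot u\le\lambda\cdot V(\pi')\quad\forall\,\lambda>0,\ \pi'\in\Pi^0. \tag{4.5}$$

We claim that $V(\varphi)\in\operatorname{conv}D+\mathbb R^q_+$. Suppose not, and among all models choose a counterexample in which $\Gamma$ has the least affine dimension. Apply (F2) to $V(\varphi)-\mathbb R^q_+$ and $\operatorname{conv}D$. This gives $\lambda>0$ and a number $\alpha$ such that
$$\lambda\cdot V(\varphi)\le\alpha\le\lambda\cdot u\quad\forall\,u\in D,$$
where the last inequality is strict for some $u$. By (4.5), $\varphi$ is $\lambda$-optimal and $\lambda\cdot V(\varphi)=\alpha$.

Let $\nu_t$ be the law of $x_t$ under $\varphi$. Then $W$ is $\nu_t$-integrable. Put $N:=\{(x,a)\mid\lambda\cdot T(x,a)<\lambda\cdot W(x)\}$ and
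$$\varphi'(da|x):=\big[1+1_N(x,a)-\varphi(N_x|x)\big]\varphi(da|x).$$
This is a stochastic kernel with density at most $2$ with respect to $\varphi$. The policy that uses $\varphi'$ at time $t$ and $\varphi$ at all other times therefore has finite costs. Its weighted cost is
$$\alpha+\delta^t\int_N\lambda\cdot(T-W)\,d(\nu_t\otimes\varphi).$$
Optimality of $\varphi$ forces $(\nu_t\otimes\varphi)(N)=0$. Since $\lambda\cdot T$ and $\lambda\cdot W$ have the same finite integral under $\nu_t\otimes\varphi$, they agree almost everywhere. This holds for every $t$, so $\mu^\varphi$ is concentrated on $G_\lambda$.

Now replace $\mathbb K$ by $G_\lambda$. By Lemma 4.1, $V(\varphi)$ is still a cost vector, so the new model is again a counterexample. By (4.4) and the optimality of $\varphi$, its finite cost vectors lie in $\Gamma\cap\{u\mid\lambda\cdot u=\alpha\}$. This hyperplane does not contain $\Gamma$, so the dimension has decreased. The contradiction proves the claim.

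By Carathéodory's theorem, some $v\le V(\varphi)$ lies in a simplex with vertices in $D$. If the simplex has $q+1$ vertices, move $v$ in the direction $-\mathbf 1$ until it reaches the boundary. The resulting point is a convex combination of at most $q$ vertices. □

## 5 Removing randomization

In this section $\mathbb K'$ is the union of the graphs of $f_1,\dots,f_n\in\mathbb F$, where $n\le k_S$.

The idea is to treat an occupation measure as a budget. At each stage we pay for one decision rule that is deterministic outside $S$, and what remains must be an occupation measure for the next state distribution.

**Lemma 5.1.** *Let $\nu$ be a probability measure on $X$ such that every point of positive $\nu$-measure is an atom of the model. Let $\mu\in M(\nu)$ be concentrated on $\mathbb K'$, with $\langle\mu,c\rangle$ finite. Then there are $\rho\in\Phi$, deterministic outside $S$, and $\mu'\in M((\nu\otimes\rho)Q)$, concentrated on $\mathbb K'$, such that*
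$$\langle\mu,c\rangle=\langle\nu\otimes\rho,c\rangle+\delta\langle\mu',c\rangle. \tag{5.1}$$

*Proof:* By Lemma 4.1, $\mu=\mu^\varphi_\nu$ for some $\varphi\in\Phi$ that uses only pairs in $\mathbb K'$. Let $Z$ be the countable set of points of positive $\nu$-measure. Let $\nu^1$ and $\nu^2$ be the restrictions of $\nu$ to $Z$ and to $X\setminus Z$. Then $\mu=\mu^\varphi_{\nu^1}+\mu^\varphi_{\nu^2}$, and we treat the two terms separately.

*The atomic part.* For $x\in Z\cap S$, put $\rho(\cdot|x):=\varphi(\cdot|x)$. The term $t=0$ in the definition of $\mu^\varphi_x$ shows that
$$\varepsilon_x\otimes\rho\le\mu^\varphi_x. \tag{5.2}$$

For $x\in Z\setminus S$, let $\rho$ choose an action $a^*$ that maximizes $\varphi(\{a\}|x)$. The set $B:=\{f_1(x),\dots,f_n(x)\}$ has at most $k(x)$ elements. By Lemma 4.2(a),
$$\sum_{a\in B}e_\varphi(x,a)\le\sum_{a\in B}e(x,a)\le1.$$
Write $g:=\widehat{\mu^\varphi_x}(\{x\})$, and apply (4.2) to $\mu^\varphi_x$. This gives
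$$1=g\sum_{a\in B}\varphi(\{a\}|x)\,e_\varphi(x,a)\le g\,\varphi(\{a^*\}|x)=\mu^\varphi_x(\{(x,a^*)\}).$$
So (5.2) holds in this case too.

Integrating (5.2) with respect to $\nu^1$ shows that
$$\mu^1:=\delta^{-1}\big(\mu^\varphi_{\nu^1}-\nu^1\otimes\rho\big)$$
is a nonnegative measure on $\mathbb K'$. By (4.1),
$$\widehat{\mu^1}=\mu^\varphi_{\nu^1}Q=(\nu^1\otimes\rho)Q+\delta\mu^1Q.$$
Hence $\mu^1\in M((\nu^1\otimes\rho)Q)$, and
$$\langle\mu^\varphi_{\nu^1},c\rangle=\langle\nu^1\otimes\rho,c\rangle+\delta\langle\mu^1,c\rangle. \tag{5.3}$$

*The nonatomic part.* Write $\varphi(\cdot|x)=\sum_jp_j(x)\varepsilon_{f_j(x)}$ with Borel weights $p_j$. With $T$ as in (4.3), put $T_j(x):=T(x,f_j(x))$. Then
$$\langle\mu^\varphi_{\nu^2},c\rangle=\int\sum_jp_jT_j\,d\nu^2,$$
and this vector is finite. So, up to a $\nu^2$-null set, $X\setminus Z$ splits into countably many Borel sets on each of which the index set $J=\{j\mid p_j(x)>0\}$ is constant and the functions $T_j$, $j\in J$, are bounded.

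Apply (F3) on each of these sets, using the indices in $J$. Let $\rho$ choose $f_j(x)$ on the part with index $j$, and $f_1(x)$ on the null set. Summing over the sets gives
$$\langle\nu^2\otimes\rho,T\rangle=\langle\mu^\varphi_{\nu^2},c\rangle.$$
Let $\mu^2$ be the occupation measure of $\varphi$ for the initial measure $(\nu^2\otimes\rho)Q$. It is concentrated on $\mathbb K'$, and by the definition of $T$ the last equality reads
$$\langle\mu^\varphi_{\nu^2},c\rangle=\langle\nu^2\otimes\rho,c\rangle+\delta\langle\mu^2,c\rangle. \tag{5.4}$$

The kernel $\rho$ is Borel because $Z$ is countable. Put $\mu':=\mu^1+\mu^2$, and add (5.3) and (5.4). □

**Lemma 5.2.** *If $\mu\in M(\gamma_0)$ is concentrated on $\mathbb K'$ and $\langle\mu,c\rangle$ is finite, then there is $\sigma\in\Pi_S$ with $V(\sigma)\le\langle\mu,c\rangle$.*

*Proof:* Start from $(\nu_0,\mu_0):=(\gamma_0,\mu)$. Given $(\nu_t,\mu_t)$, Lemma 5.1 yields $\rho_t$ and $\mu_{t+1}\in M(\nu_{t+1})$, where $\nu_{t+1}:=(\nu_t\otimes\rho_t)Q$. The vector $\langle\mu_{t+1},c\rangle$ is finite by (5.1). A point of positive $\nu_{t+1}$-measure is charged by some $Q(\cdot|y,b)$, so it is an atom of the model. Hence the construction can be continued indefinitely.

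The policy $\sigma:=\{\rho_t\}$ belongs to $\Pi_S$, and under it $x_t$ has law $\nu_t$. By (5.1), for every $m\ge1$,
$$\langle\mu,c\rangle=\sum_{t<m}\delta^t\langle\nu_t\otimes\rho_t,c\rangle+\delta^m\langle\mu_m,c\rangle.$$
The last term is nonnegative. Letting $m\to\infty$ completes the proof. □

When $X$ is countable and $S=\emptyset$, the rule is explicit. At time $t$ and at each state $x$ with $\nu_t(\{x\})>0$, choose the action with the largest mass under $\mu_t$. Then set $\mu_{t+1}=(\mu_t-\nu_t\otimes\rho_t)/\delta$.

## 6 Proof of Theorems 3.1 and 3.5

**Proof of Theorem 3.1.** (a) Take $f_j$ and $p_j$ from Lemma 4.3, ordered so that $p_1\ge\dots\ge p_q$. Let $n:=\min\{q,k_S\}$. Then $s:=p_1+\dots+p_n\ge n/q=1/\kappa$. The measure
$$\mu:=s^{-1}\sum_{j\le n}p_j\mu^{f_j}$$
belongs to $M(\gamma_0)$ and is concentrated on the graphs of $f_1,\dots,f_n$. Since the costs are nonnegative, $\langle\mu,c\rangle\le\kappa V(\pi)$. Now apply Lemma 5.2.

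(b) By (a), the convex set $\kappa\Gamma+\mathbb R^q_+$ does not meet the open convex set $\{u\mid u\ll V(\pi^*)\}$. Any vector $\lambda\ne0$ that separates the two sets, with the larger values on the first, is nonnegative and satisfies the stated inequality.

(c) If $\kappa=1$, part (a) gives
$$\Gamma(\Delta)+\mathbb R^q_+=\Gamma+\mathbb R^q_+=:C,$$
and this set is convex. The sets $D$ and $D+\mathbb R^q_+$ have the same Pareto points for every $D$. This proves the first assertion.

A weak Pareto policy of $\Delta$ is $\lambda$-optimal for some $\lambda>0$ by (b). The converse holds because $v\ll u$ implies $\lambda\cdot v<\lambda\cdot u$.

For proper Pareto policies we use the separation argument of [17, Section 7]. Let $u\in\Gamma(\Delta)$, and let $\mathcal T$ be the tangent cone to $C$ at $u$. As $C$ is convex, $\mathcal T$ is the closed convex cone generated by $C-u$.

If $u$ is proper, then $\mathcal T$ is disjoint from the compact convex set $\{v\le0\mid\sum_iv_i=-1\}$. Strict separation gives a vector $\lambda$ that is nonnegative on $\mathcal T$ and negative on that compact set. Hence $\lambda\gg0$, and $u$ minimizes $\lambda\cdot v$ over $C$.

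Conversely, suppose that $u$ minimizes $\lambda\cdot v$ over $C$ for some $\lambda\gg0$. Then $u$ is a Pareto point. Moreover $\lambda\cdot v\ge0$ on $\mathcal T$, so $\mathcal T$ contains no $v<0$. □

The last two paragraphs apply to any convex set in place of $C$. This justifies the comment after Definition 2.1.

**Proof of Theorem 3.5.** Parts (b) and (c) follow from (a) exactly as above. To prove (a), take $f_j$ and $p_j$ from Lemma 4.3. The functions $V(f_j,\cdot)$ are $\gamma_0$-integrable.

On the nonatomic part of $\gamma_0$, apply (F3) to these functions with the constant weights $p_j$. If $x_0$ lies in the $j$-th set of the resulting partition, follow $f_j$ forever. It now suffices to find, for each of the countably many points $x$ with $\gamma_0(\{x\})>0$, a nonrandomized policy whose cost from $x$ is at most $\kappa\sum_jp_jV(f_j,x)$.

Put $e_j:=1-E^{f_j}_x\delta^{\tau_x}$, so that $e_j\le\bar e$. By the strong Markov property,
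$$E^{f_j}_x\sum_{t<\tau_x}\delta^tc(x_t,a_t)=e_jV(f_j,x).$$
Given indices $j_0,j_1,\dots$, use $f_{j_n}$ from the $n$-th return to $x$ until the next one, counting time $0$ as return number $0$. The cost of this policy is
$$\sum_{n\ge0}\beta_ne_{j_n}V(f_{j_n},x),\qquad\text{where }\beta_n:=\prod_{l<n}(1-e_{j_l}).$$

Choose $j_n$ recursively so as to maximize the remaining budget
$$b_n(j):=\kappa p_j-\sum_{l<n,\ j_l=j}\beta_le_j.$$
Since $\sum_{l<n}\beta_le_{j_l}=1-\beta_n$ and $\kappa\ge1$, we have
$$\sum_jb_n(j)=\kappa-1+\beta_n\ge\kappa\beta_n\ge q\bar e\beta_n.$$
Hence $b_n(j_n)\ge\beta_ne_{j_n}$, and all budgets stay nonnegative. The total coefficient of $V(f_j,x)$ in the cost is therefore at most $\kappa p_j$. □

## 7 Proof of Theorem 3.2

Since $x\in R_q$, there are distinct actions $a^1,\dots,a^r\in A(x)$, with $2\le r\le q$, and policies $f_1,\dots,f_r\in\mathbb F$ such that $\sum_je_{f_j}(x,a^j)>1$. By Lemma 4.2(a), a single $f\in\mathbb F$ satisfies
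$$s:=\sum_{j=1}^re_j>1,\qquad\text{where }e_j:=e_f(x,a^j)>0.$$
Let $h$ and $d$ be as in Lemma 4.2(b) for this $f$, and put
$$\mathbb K_0:=\{(x,a^j)\mid j\le r\}\cup\{(w,f(w))\mid w\ne x\}.$$
Then $d(x,a^j)=e_j$, and $d=0$ on the rest of $\mathbb K_0$.

Let $\varphi_0$ be the stationary policy that is uniform on $\{a^1,\dots,a^r\}$ at $x$ and agrees with $f$ elsewhere. The numbers $\mu^{\varphi_0}(\{(x,a^j)\})$ are equal to one another. So, for any $\gamma_0$, (4.2) gives
$$\mu^{\varphi_0}(\{(x,a^j)\})=\langle\gamma_0,h\rangle/s\le1/s<1\qquad(j\le r). \tag{7.1}$$

**Part (a).** Let $\gamma_0=\varepsilon_x$. For $j\le r$ put
$$c_j:=1_{\{(x,a^j)\}}+1_{\mathbb K\setminus\mathbb K_0},\qquad\lambda_j:=e_j.$$
For $j>r$ put $c_j:=0$ and $\lambda_j:=1$.

On $\mathbb K_0$ we have $\lambda\cdot c=d$, and off $\mathbb K_0$ we have $\lambda\cdot c=s>d$. By (4.2), $\lambda\cdot V(\pi)\ge h(x)=1$ for every $\pi$, with equality for $\varphi_0$. Since $\lambda\gg0$, the policy $\varphi_0$ is a proper Pareto policy of $\Pi$.

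By (7.1), $V_j(\varphi_0)<1$ for all $j\le r$. A policy whose first action is not randomized pays $1$ at time $0$ in at least one of these coordinates. This proves (a).

**Part (b).** Choose a state $y\ne x$ and an action $b\in A(y)$ with $b\ne f(y)$. Put $\mathbb K_1:=\mathbb K_0\cup\{(y,b)\}$. Choose $\theta$ and $\eta>0$ with $1/s<\theta<1-\eta$, and let
$$\gamma_0:=(1-\eta)\varepsilon_x+\eta\varepsilon_y.$$
We first construct an example within $\mathbb K_1$ and then penalize all other pairs.

*Step 1.* Let $\Delta_1$ be the set of policies in $\Pi_S$ that use only pairs in $\mathbb K_1$. Such a policy specifies, at each time, one of the actions $a^j$ at $x$ and a probability of choosing $b$ at $y$. That probability ranges over $[0,1]$ if $y\in S$, and over $\{0,1\}$ otherwise. Thus $\Delta_1$ is a countable product of compact metric spaces.

The functions
$$m(\sigma):=\big(\mu^\sigma(\{(x,a^j)\})\big)_{j\le r},\qquad z(\sigma):=\mu^\sigma(\{(y,b)\})$$
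are continuous on $\Delta_1$. Indeed, they are uniformly convergent series whose $t$-th terms are polynomials in the action probabilities up to time $t$. Since the first action at $x$ is not randomized,
$$\max_jm_j(\sigma)\ge1-\eta>\theta\quad\forall\,\sigma\in\Delta_1. \tag{7.2}$$

When $z(\sigma)>0$, put $\alpha(\sigma):=(\theta\mathbf 1-m(\sigma))/z(\sigma)\in\mathbb R^r$. By (7.2), for every $\alpha\in\mathbb R^r$ and $\sigma\in\Delta_1$,
$$m(\sigma)+z(\sigma)\alpha\le\theta\mathbf 1\iff z(\sigma)>0\ \text{ and }\ \alpha(\sigma)\ge\alpha. \tag{7.3}$$

Fix $\sigma^0\in\Delta_1$ that chooses $b$ at $y$ at time $0$, so that $z(\sigma^0)>0$. The policies that satisfy (7.3) with $\alpha=\alpha(\sigma^0)$ form a compact set containing $\sigma^0$, and $\alpha(\cdot)$ is continuous on this set. Let $\sigma^*$ maximize $\sum_j\alpha_j(\cdot)$ there, and put $\alpha^*:=\alpha(\sigma^*)$. Then, for $\sigma\in\Delta_1$ with $z(\sigma)>0$, the inequality $\alpha(\sigma)\ge\alpha^*$ implies $\alpha(\sigma)=\alpha^*$.

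Define bounded, possibly signed, costs by
$$\tilde c_j:=1_{\{(x,a^j)\}}+\alpha^*_j1_{\{(y,b)\}}\quad(j\le r),\qquad\tilde c_j:=\tilde c_r\quad(r<j\le q).$$
Let $\tilde V$ be the corresponding cost vector. Its first $r$ coordinates are $m(\sigma)+z(\sigma)\alpha^*$, so $\tilde V(\sigma^*)=\theta\mathbf 1$.

If $\sigma\in\Delta_1$ and $\tilde V(\sigma)\le\theta\mathbf 1$, then (7.3) and the choice of $\sigma^*$ give $\alpha(\sigma)=\alpha^*$. Hence $\tilde V(\sigma)=\theta\mathbf 1$. So $\sigma^*$ is a Pareto policy of $\Delta_1$ for $\tilde c$.

On the other hand, $\varphi_0$ never uses $(y,b)$. By (7.1),
$$\tilde V(\varphi_0)\ll\tilde V(\sigma^*). \tag{7.4}$$

*Step 2.* Let $L:=\max_j\sup|\tilde c_j|$, and define the bounded nonnegative costs
$$c_j:=\tilde c_j+L+\frac{2L}{1-\delta}\,1_{\mathbb K\setminus\mathbb K_1}.$$
For policies that use only pairs in $\mathbb K_1$, the vectors $V$ and $\tilde V$ differ by a fixed constant.

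Given $\sigma\in\Pi_S$, construct $\bar\sigma\in\Delta_1$ by replacing every action that leaves $\mathbb K_1$ with a default action, namely $a^1$ at $x$ and $f(w)$ at $w\neq x$. The processes under $\sigma$ and $\bar\sigma$ can be coupled so that they agree before the first time $\zeta$ at which $\sigma$ uses a pair outside $\mathbb K_1$. Therefore
$$\tilde V_j(\bar\sigma)-\tilde V_j(\sigma)\le\frac{2L}{1-\delta}\,E\,\delta^\zeta\le\frac{2L}{1-\delta}\,\mu^\sigma(\mathbb K\setminus\mathbb K_1).$$
This says that $V(\bar\sigma)\le V(\sigma)$. So $V(\sigma)<V(\sigma^*)$ would imply $V(\bar\sigma)<V(\sigma^*)$, contradicting Step 1.

Thus $\sigma^*$ is a Pareto policy of $\Pi_S$. By (7.4), $V(\varphi_0)\ll V(\sigma^*)$, so $\sigma^*$ is not $\lambda$-optimal for any $\lambda>0$. □

## 8 Further remarks

**Strong Pareto policies.** Let $V^*$ be the virtual minimum, with coordinates $V^*_i=\inf_\pi V_i(\pi)$. A policy in $\Pi^0$ is *strong Pareto* if its cost vector is closest to $V^*$ in the Euclidean norm. Conditions for existence are given in [17, Theorem 5.2(a)].

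Suppose that $k_S\ge q$ and that $\pi$ is strong Pareto. Theorem 3.1(a) gives $\sigma\in\Pi_S$ with $V^*\le V(\sigma)\le V(\pi)$. Hence $\sigma$ is strong Pareto too.

**Constrained MCPs.** Consider minimizing $V_1$ over $\Pi^0$ subject to upper bounds on $V_2,\dots,V_q$. If $k_S\ge q$, Theorem 3.1(a) shows that restricting to $\Pi_S$ changes neither feasibility, nor the optimal value, nor the existence of an optimal policy.

If $R_q\not\subset S$, take the data of Theorem 3.2(a) with the bounds $V_j(\varphi_0)$. Then $\varphi_0$ is optimal and no policy in $\Pi_S$ is. So, over all initial distributions, costs and bounds, $R_q$ is exactly the set of states at which problems with $q-1$ constraints need randomization.

**The whole performance set.** Suppose that $c$ is bounded and $k_S\ge q+1$. Append the cost $c_{q+1}:=L-\sum_ic_i$, with $L$ large enough to make it nonnegative. The $q+1$ discounted costs then have the same sum for every policy, so domination implies equality. Theorem 3.1(a) therefore gives $\Gamma(\Pi_S)=\Gamma$.

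**Further research.** The necessity in Corollary 3.3 refers to all initial distributions. For one fixed $\gamma_0$, Theorems 3.1 and 3.5 give sufficient conditions only, and we do not have an exact criterion. Our arguments also rely on a single discount factor $\delta<1$. They do not cover average costs, or costs with different discount factors.
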